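# To Conserve or to Mint: The Optimal Learning Rate of a Karma Economy

Claude

*Autonomous unpublished manuscript*

## Abstract

Karma auctions return the winners' payments to all users, so a single endowment can run an allocation indefinitely. It has been open whether users can learn to bid in such an economy with a fixed endowment and no known horizon. We show that they can, and we determine how fast. Suppose $N$ users with different, unknown value distributions each bid their value times their balance times a factor of order $1/\log^2 t$. Then the market converges, and regret, efficiency loss and the gain from any deviation are all $O(1/\log^2T+1/N)$ per period. This holds in a single auction, without monotonicity or hitting-time assumptions. Both terms of the regret bound are optimal among all horizon-free strategies, including those that know every distribution. The slow rate is caused by the conservation of karma: efficiency requires falling prices, and falling prices reward saving. Minting $\sqrt T$ karma per user, or equivalently taxing balances at rate about $1/(2t)$, lets the same rule achieve $O(T^{-1/2}+1/N)$. Burning a fixed fraction of payments makes vanishing regret impossible.

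## 1 Introduction

Artificial currencies allocate road space, food donations and other resources for which money is unwelcome [8, 16]. In a *karma* mechanism, payments are redistributed. The appeal of this design is that it can run forever on its initial endowment.

Berriaud, Elokda, Jalota, Frazzoli, Pavone and Dörfler [1] initiated the study of learning in these auctions. They adapted the pacing strategy of Balseiro and Gur [4] and proved regret, convergence and equilibrium guarantees for it. Their guarantees do not cover an economy that runs forever, because the step size is tuned to the horizon and the endowment must grow with it. They call the obstruction the *vanishing box problem*, and they leave learning with a fixed endowment open, along with partial redistribution. Their convergence theorem also assumes that expected losses are strongly monotone and that multipliers rarely reach their bounds. Their equilibrium theorem further requires many parallel auctions.

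This paper asks how well an indefinitely running karma economy can learn, over all bidding strategies, and how the answer depends on the supply of karma.

### 1.1 Contribution

We study one auction per period, in which a fixed fraction of $N$ agents wins. The table gives the regret per period when all agents learn and the population is large.

| Karma supply per agent | Achieved | Limit for all horizon-free strategies |
|---|---|---|
| Shrinking (partial redistribution) | – | Regret does not vanish |
| Constant (full redistribution) | $O(1/\log^2T)$ | $\Omega(1/\log^2T)$ |
| Growing as $T^a$, $0<a\le 1/2$ | $O(T^{-a})$ | Polynomial rates need polynomial growth |

- **Convergence and equilibrium.** The upper bounds come from *proportional karma pacing*, which uses only the agent's value, its balance and the date. We prove convergence at every date, even when one agent deviates arbitrarily (Theorem 1). Regret, efficiency and equilibrium guarantees follow (Theorem 2). The hitting-time bound is proved rather than assumed.

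- **A sharp barrier.** Theorem 3 is an inequality between the karma supply and the regret of any strategy profile. For a constant supply it matches Theorem 2. Thus learning with a fixed endowment is possible, but no step-size schedule, and no other algorithm, gives a polynomial rate.

Section 2 sets up the model, and Section 3 derives the strategy. Section 4 states the results, which Section 5 discusses. Related work and all proofs are in the appendices.

## 2 Problem Setup

### 2.1 Notation

We write $[N]=\{1,\dots,N\}$ and $x^+=\max\{x,0\}$. The letters $c$ and $C$ denote positive constants whose values may change between occurrences. They depend only on the parameters $\alpha,\underline\nu,\overline\nu$ below, unless stated otherwise. They never depend on $N$ or $T$.

### 2.2 Setting

We use the auction of [1], with the time saving normalized to one, and measure value gained instead of cost. Fix $\alpha\in(0,1)$. In each period, $\gamma=\alpha N$ units are allocated among $N$ agents. The values $v_{i,t}\in[0,1]$ are independent across agents and periods. Agent $i$'s values have a density $\nu_i:[0,1]\to[\underline\nu,\overline\nu]\subset(0,\infty)$ and survival function $S_i(\theta)=\mathbb P(v_{i,t}>\theta)$.

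Each agent starts with $k_{i,1}=1$ karma and bids $b_{i,t}\in[0,k_{i,t}]$. The $\gamma$ highest bidders win ($x_{i,t}=1$), with ties broken arbitrarily. They pay the $(\gamma+1)$-th highest bid $p_t$. Balances evolve as
$$k_{i,t+1}=k_{i,t}-p_tx_{i,t}+\kappa\alpha p_t+m_t .$$
Here $\kappa\in(0,1]$ is the redistributed fraction, and $m_t\ge0$ is a deterministic amount of newly minted karma. Put $K_t=1+\sum_{s<t}m_s$. When $\kappa=1$, this is the supply per agent. Karma is *conserved* if $\kappa=1$ and $m_t\equiv0$, as in [1].

The *competing bid* $d_{i,t}$ is the $\gamma$-th highest bid among the agents other than $i$. We have $p_t\le d_{i,t}$, with equality if $i$ wins. Also $d_{i,t}\le K_t/\alpha$, since $\gamma$ agents can afford that bid.

A strategy is *anytime* if it does not depend on a horizon. It may depend on $N$, all distributions, the entire past, shared randomness and the agent's own current value.

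**Benchmarks.** Let $U_i(T)=\sum_{t\le T}v_{i,t}x_{i,t}$. In the hindsight problem of [1], an agent who loses does best by setting the price at $d_{i,t}$. Its value is therefore
$$H_i(T)=\max_{\xi\in\{0,1\}^T}\Big\{\sum_{t\le T}v_{i,t}\xi_t:\ \sum_{t\le s}d_{i,t}\xi_t\le K_s+\kappa\alpha\sum_{t<s}d_{i,t}\ \text{ for all }s\le T\Big\}.$$
The realized wins are feasible here, so $H_i(T)\ge U_i(T)$. The *regret* is $R_i(T)=\mathbb E[H_i(T)-U_i(T)]$. The *Nash gap* $\Gamma_i(T)$ is the supremum of the increase in $\mathbb E\,U_i(T)$ over unilateral deviations, which may depend on $T$.

Define $q_i$ by $S_i(q_i)=\alpha$. Then $\underline q:=(1-\alpha)/\overline\nu\le q_i\le1-\alpha/\overline\nu$. Let $x^*_{i,t}=\mathbf 1\{v_{i,t}>q_i\}$, and let $u_i=\mathbb E[v_{i,t}x^*_{i,t}]$ be the *ideal value* [11]. Since $vx=(v-q)^++qx-|v-q|\,|x-x^*|$, every allocation satisfies
$$\mathbb E\,U_i(T)=Tu_i+q_i\sum_{t\le T}\mathbb E[x_{i,t}-\alpha]-\Lambda_i(T),\tag{1}$$
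where $\Lambda_i(T)=\sum_{t\le T}\mathbb E\big[|v_{i,t}-q_i|\,|x_{i,t}-x^*_{i,t}|\big]$.

## 3 Derivation of Proportional Karma Pacing

Dualizing the hindsight problem suggests bidding $v/\mu$, where $\mu$ is the value of a unit of karma. The strategy of [1] keeps $\mu_{i,t}+\epsilon k_{i,t}$ constant, where $\epsilon$ is its step size. Hence $\mu$ can rise by at most $\epsilon k_{i,1}$, which is the vanishing box. We instead keep the product $\mu_{i,t}k_{i,t}$ on a fixed schedule.

> **Proportional karma pacing.** In period $t$, bid $b_{i,t}=\eta_t\,k_{i,t}\,v_{i,t}$.

For $\eta_t<1$ this bid is always feasible, and the balance stays positive. We consider two schedules, both with $\kappa=1$:
$$\textbf{conserved: }K_t=1,\ \ \eta_t=\frac{\eta_0}{\log^2(t+2)};\qquad\quad\textbf{minted: }K_t=t^a,\ \ \eta_t=\frac{\eta_0}{t^a},\ \ 0<a\le\tfrac12 .$$

A heuristic explains the first schedule. Random wins make balances fluctuate, which costs about $\eta_t$ per period. Prices are proportional to $\pi_t:=\eta_tK_t$, so with a constant supply they must fall as $\eta_t$ does. If they fall at rate $\theta=-d\log\pi_t/d\log t$, postponing marginal wins earns about $\theta^2$ per period. Equating $\eta_t$ with $\theta^2$ gives $\eta_t\asymp1/\log^2t$. Minting lets $\eta_t$ fall while prices stay constant.

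## 4 Analysis

In Theorems 1 and 2, $\eta_0$ is any sufficiently small constant, depending only on $\alpha,\underline\nu,\overline\nu$ and $a$. The constant $C$ may also depend on $\eta_0$ and $a$.

### 4.1 Convergence under Simultaneous Learning

Let $\mathcal J$ be the set of *followers*, the agents who use proportional karma pacing. Let $L_t$ be their average balance, and let $p^*\in[\underline q,1]$ be the harmonic mean of $(q_j)_{j\in\mathcal J}$.

**Theorem 1 (Convergence).** *There is a constant $N_0$ with the following property. Let $N\ge N_0$ and $|\mathcal J|\ge N-1$, and let the remaining agent, if any, use an arbitrary strategy. Under either schedule, for all $t$, $j\in\mathcal J$ and $i\in[N]$,*
$$\mathbb E\Big(\frac{q_jk_{j,t}}{L_t}-p^*\Big)^2+\mathbb E\Big(\frac{d_{i,t}}{\eta_tL_t}-p^*\Big)^2\le C\Big(\eta_t+\frac1N\Big).$$

So balances become proportional to $1/q_j$, and each agent learns to win when its value exceeds $q_j$.

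The proof rests on a sign property. At the market-clearing price, an agent loses karma on average exactly when $q_jk_j/L$ exceeds the normalized price. This gives a family of convex Lyapunov functions. One of them also keeps the state in a regular region forever, with probability at least $1-N^{-3}$.

### 4.2 Regret and Approximate Nash Equilibrium

**Theorem 2 (Regret, equilibrium and efficiency).** *If all agents use proportional karma pacing, then for all $N$, $i$ and $T$,*
$$\frac1T\max\big\{R_i(T),\ \Gamma_i(T),\ Tu_i-\mathbb E\,U_i(T)\big\}\le C\Big(\eta_T+\frac1N\Big).$$

The bound holds for all horizons at once. In particular, it covers horizons long enough for a deviator to hoard almost all karma. Hoarding lowers prices, but spending the hoard raises them again, and a logarithmic potential accounts for both effects.

### 4.3 Limits on Learning

**Theorem 3 (Supply–regret inequality).** *Let $\kappa=1$ and $K_t\le t$. For any $N$ and any profile of anytime strategies, put*
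$$r_j=2^{-j/4}+\frac1{2^jN}\sum_{i}R_i(2^j),\qquad j\ge2 .$$
*Then $r_j\ge c/N$. Moreover, whenever $2\le j_0\le J$ and $\sum_{j=j_0}^Jr_j\le c$,*
$$K_{2^J}\;r_J^{1/4}\;\exp\Big(C\sum_{j=j_0}^J\sqrt{r_j}\Big)\ \ge\ c\,2^{-j_0}.$$

The proof has two parts. Low regret limits how far prices can fall between consecutive dyadic windows. Low regret also forces an almost efficient allocation, under which balances behave like martingales. With a limited supply, this is possible only if prices become small.

Fix any sequence of populations satisfying the density bounds. Call $\rho$ an *attainable rate* if there are $\varepsilon_N\to0$ and, for each $N$, a profile of anytime strategies such that
$$\frac1{NT}\sum_iR_i(T)\le\rho(T)+\varepsilon_N\qquad\text{for all }T.$$

**Corollary 1 (Attainable rates).**

1. *With conserved karma, $C/\log^2(T+2)$ is attainable, and every attainable rate has $\limsup_T\rho(T)\log^2T\ge c$.*
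2. *With $\kappa=1$ and $K_t=t^a$, $0<a\le1/2$, a rate $O(T^{-a})$ is attainable. Conversely, if $\kappa=1$, $K_t\le t$ and a rate $O(T^{-b})$ with $0<b\le1/4$ is attainable, then $K_T=\Omega(T^{b/4})$.*
3. *With $0<\kappa<1$ and no minting, no rate tending to zero is attainable.*

## 5 Discussion

*Welfare implications.* Divide (1) by $q_i$ and sum over agents. Every allocation then satisfies $\sum_i\mathbb E\,U_i(T)/q_i\le T\sum_iu_i/q_i$. By Theorem 2, the learned allocation is therefore asymptotically Pareto efficient for heterogeneous populations. For identical distributions it asymptotically maximizes total value.

*Design implications.* Measure karma in units of $K_t$. Minting $K_t=\sqrt t$ then becomes a tax on balances at rate $1-\sqrt{t/(t+1)}<1/(2t)$, returned in equal shares. The bidding rule is unchanged. A designer can thus keep the total supply fixed and still improve the rate from $1/\log^2T$ to $T^{-1/2}$.

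*Comparison to adaptive karma pacing.* Our theorems concern a different strategy from that of [1], and they avoid its monotonicity assumption. That assumption is restrictive. Suppose values are bounded away from zero, as [1] requires to control hitting times, and the multiplier range lets two agents be priced out completely. Slightly raising one of their multipliers and lowering the other changes no payment, so strong monotonicity fails.

*Discussion of assumptions.* We keep the independence and density bounds of [1], and we assume that a constant fraction of agents wins. The lower bounds concern regret, not the Nash gap, so they do not exclude faster equilibria sustained by threats. They also require $\rho$ to be independent of $N$. They do not apply to strategies tuned to one horizon, or to guarantees that start only after a delay growing with $N$.

*Future work.* We do not determine the best polynomial exponent under minting. Correlated values and auctions with few winners also remain open for this rule.

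## Appendix A Related Work

*Learning in budgeted auctions.* The dual bound in the proof of Theorem 2 follows [1, 4]. Afiouni and Kroer [2] prove convergence of second-price pacing under a dominance condition, which they verify for large logit markets. Other work obtains guarantees without convergence to a pacing equilibrium [10], or through primal updates [9]. In [2, 4, 9, 10] budgets are exogenous. Balseiro, Kroer and Kumar [5] study the cost of an unknown horizon for a single decision maker with fixed resources. Here the obstruction comes from the prices that the learners generate together.

*Artificial currencies.* The ideal value is due to [11]. Csóka [7] obtains optimal individual guarantees in a first-price auction, using the horizon and the agent's own distribution. Bidding a fraction of one's budget, and tracking only relative budgets, appear there and in poorman games [3]. Equilibria of karma and scrip systems are studied in [8, 14].

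*Monetary economics.* It is classical that self-insurance needs large real balances and that lump-sum money creation can help [6, 12, 15]. Those works concern equilibria with discounting. To our knowledge, the $1/\log^2T$ rate and a lower bound over all learning strategies are new.

## Appendix B Proofs of the Main Theorems

In B.1–B.4, $N\ge N_0$ for a large constant $N_0$. We write $n=|\mathcal J|$, and $\langle\cdot\rangle$ denotes the average over $\mathcal J$. The *state* is $y_j=k_j/L$, so $\langle y_j\rangle=1$. We put $z_j=q_jy_j$. All bids are divided by $\eta L$, so follower $j$ bids $y_jv_j$. The normalized price and competing bids are $\hat p$ and $\hat d_i$. We write $\mathbb E_t$ for expectation given the past, and we drop time indices where possible. The constants in B.1–B.3 do not depend on $\eta_0$.

### B.1 Controlling a single auction

Let $\Phi(b)=\langle S_j(b/y_j)\rangle$. Let $P$ be the unique solution of $\Phi(P)=\alpha$, and put $s_j=S_j(P/y_j)$.

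**Lemma 1.** *In every state:*

(a) *$P\le1/\alpha$ and $\hat p,\hat d_i\le2/\alpha$. Moreover, $|\Phi(b)-\alpha|\ge c|b-P|$ for $b\in[0,2/\alpha]$.*

(b) *$\mathbb E_t(\hat p-P)^2+\mathbb E_t(\hat d_i-P)^2\le C/N$.*

(c) *For $\theta\in(0,1/\alpha]$, the number $S_j(\theta/y_j)-\alpha$ has the sign of $z_j-\theta$ and absolute value at least $c\min\{1,|z_j-\theta|\}$.*

(d) *For $\theta\ge c_0>0$ and $b\ge0$, $|S_j(b/y_j)-S_j(\theta/y_j)|\le C|b-\theta|$, where $C$ also depends on $c_0$.*

(e) *If $\mathcal J=[N]$, then $\mathbb E_t(\hat d_i-\hat p)\le C/N$.*

*Proof.* (a) Markov's inequality gives $\Phi(b)\le1/b$, so $P\le1/\alpha$. At least $\gamma-1$ followers bid as much as the $\gamma$-th highest bid, so that bid is at most $n/(\gamma-1)\le2/\alpha$.

A fraction at least $\Phi(b)-\alpha/2$ of the followers has $b<y_j\le2/\alpha$. Hence $-\Phi'(b)\ge(\underline\nu\alpha/2)(\Phi(b)-\alpha/2)$ almost everywhere. This is at least $c$ wherever $\Phi\ge3\alpha/4$, which gives the last claim.

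(b) Both $\hat p$ and $\hat d_i$ lie between the $(\gamma+1)$-th and $\gamma$-th highest bids. If the latter exceeds $P+h$, a fraction at least $\alpha-1/n$ of the followers bids above $P+h$. If the former is below $P-h$, a fraction at most $\alpha+1/n$ bids above $P-h$. By (a) and Hoeffding's inequality, each event has probability at most $\exp(-2n((ch-1/n)^+)^2)$. Integrate over $h$.

(c) Write $S_j(\theta/y_j)=S_j(q_j\theta/z_j)$. If $z_j>\theta$, this exceeds $\alpha$ by at least $\underline\nu q_j(z_j-\theta)/z_j$. If $z_j<\theta$, it falls short of $\alpha$ by at least $\min\{\alpha,\underline\nu q_j(\theta-z_j)/z_j\}$. Now use $\theta\le1/\alpha$.

(d) If $y_j\ge c_0/2$, the function $b\mapsto S_j(b/y_j)$ is $(2\overline\nu/c_0)$-Lipschitz. Otherwise it vanishes for $b\ge c_0/2$, while $|b-\theta|\ge c_0/2$ for smaller $b$.

(e) Condition on the set of winners and on the losing bids. The winning bids are then independent, each conditioned to exceed $\hat p$. Winner $j$ bids above $\hat p+h$ with probability at most $e^{-\underline\nu h/y_j}$. By Cauchy–Schwarz, the sum of $1/y_j$ over the winners is at least $\gamma^2/N$. So the lowest winning bid exceeds $\hat p$ by at most $N/(\underline\nu\gamma^2)$ in expectation. ∎

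### B.2 The Lyapunov function

Let $B=4/\underline q$. Choose $\lambda\ge1$ with $(B+3)e^{-\lambda\underline q/2}\le(1-\alpha)/4$. Define
$$\varphi(z)=e^z+e^{\lambda(\underline q-z)},\qquad D(z,\theta)=\varphi(z)-\varphi(\theta)-\varphi'(\theta)(z-\theta),\qquad\psi(z)=D(z,p^*),$$
$$W=\langle\varphi(z_j)/q_j\rangle,\qquad V=\langle\psi(z_j)/q_j\rangle .$$
Both $W$ and $V$ are convex in $y$. Since $\langle(z_j-p^*)/q_j\rangle=0$, we have $V=W-\varphi(p^*)\langle1/q_j\rangle$. Since $\varphi<4$ on $[\underline q,1]$, we have $W-B\le V\le W$, and $W\le B$ in the initial state $y\equiv1$.

For $z\ge0$ we will use the elementary bounds
$$|\varphi'|\le\lambda\varphi,\quad 1\le\varphi''\le\lambda^2\varphi,\quad\varphi\le C(1+\psi),\quad|\psi'|\le C(\psi+\sqrt\psi),\quad\psi\ge\tfrac12(z-p^*)^2 .$$

For $\theta\in(0,1/\alpha]$, we claim that
$$\big(\varphi'(z_j)-\varphi'(\theta)\big)\big(S_j(\theta/y_j)-\alpha\big)\ge c\,D(z_j,\theta).\tag{2}$$
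If $|z_j-\theta|\le1/\alpha$, combine Lemma 1(c) with $D(z,\theta)\le(\varphi'(z)-\varphi'(\theta))(z-\theta)$. Otherwise $z_j>\theta+1$. Then $\varphi'(z_j)-\varphi'(\theta)\ge e^{z_j}/2$ and $D(z_j,\theta)\le Ce^{z_j}$, so Lemma 1(c) again gives (2).

Call a state *regular* if $W\le B+3$ and $\max_jz_j\le\frac12\log N$. Let $G=P\langle\varphi'(z_j)(s_j-\alpha)\rangle$.

**Lemma 2.** *In a regular state, $P\ge c$, $G\ge cV$ and $(P-p^*)^2\le CV$.*

*Proof.* By the choice of $\lambda$, a fraction at most $(1-\alpha)/4$ of the followers has $z_j<\underline q/2$. Thus $\Phi(b)\ge1-(1-\alpha)/4-2\overline\nu b/\underline q$, which gives $P\ge c$.

Since $\langle s_j-\alpha\rangle=0$, we may replace $\varphi'(z_j)$ by $\varphi'(z_j)-\varphi'(P)$ in $G$. Then (2) gives
$$G\ge c\,\langle D(z_j,P)/q_j\rangle=c\big(V+\langle1/q_j\rangle D(p^*,P)\big)\ge cV .$$

Finally, $S_j(z_j/y_j)=\alpha$. Lemma 1(d) therefore gives $|\Phi(p^*)-\alpha|\le C\langle|z_j-p^*|\rangle\le C\sqrt V$. Apply Lemma 1(a). ∎

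### B.3 Control of the hitting time

Split each period into a trade step and a mint step, and mark values between the two with a tilde. The trade step multiplies $L$ by $1+\eta\omega$, where $\omega=\hat p\langle\alpha-x_j\rangle$ and $|\omega|\le C/N$. Hence
$$\tilde y_j=y_j+\eta\delta_j,\qquad\delta_j=\frac{\hat p(\alpha-x_j)-\omega y_j}{1+\eta\omega},\qquad\langle\delta_j\rangle=0,\qquad|\delta_j|\le C .$$
The mint step maps $\tilde y_j$ to $(1-w_t)\tilde y_j+w_t$, where $w_t=m_t/L_{t+1}\in[0,1]$. By convexity,
$$W_{t+1}\le\max\{\tilde W_t,B\},\qquad z_{j,t+1}\le\max\{\tilde z_{j,t},1\}.\tag{3}$$

Now consider a regular state, and let $\chi_j=\mathbf 1\{y_jv_j>P\}$. Given the past, $\hat d_j$ is independent of $v_j$. So $x_j\ne\chi_j$ with probability $\mathbb E_t|S_j(\hat d_j/y_j)-s_j|\le C/\sqrt N$, by Lemmas 1(b), 1(d) and 2. Also $|\omega|y_j\le C(\log N)/N$. Therefore
$$\mathbb E_t\big|\delta_j-P(\alpha-\chi_j)\big|\le C/\sqrt N.\tag{4}$$
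The $\chi_j$ are independent with means $s_j$. Moreover, $\langle|\varphi'(z_j)|\rangle\le C$ and $\max_j|\varphi'(z_j)|\le C\sqrt N$. Hence $\langle\varphi'(z_j)\chi_j\rangle$ has variance at most $C/\sqrt N$, and (4) gives
$$\mathbb E_t\big|\langle\varphi'(z_j)\delta_j\rangle+G\big|\le CN^{-1/4}.\tag{5}$$
Taylor's theorem gives, for some constant $C_0$,
$$\tilde W-W\le\eta\langle\varphi'(z_j)\delta_j\rangle+C\eta^2,\qquad|\tilde W-W|\le C_0\eta,\qquad|\tilde z_j-z_j|\le C_0\eta.\tag{6}$$
We take $\eta_0\le1/C_0$. Let $\tau$ be the first period whose state is not regular.

**Lemma 3.** *If $\eta_0$ is small enough, then $\mathbb P(\tau<\infty)\le N^{-3}$.*

*Proof.* We use an excursion bound in the style of [13]. Let $X_t$ be adapted with $X_1\le A$, and let $\theta>0$. Suppose that for $t<\tau$:

- if $X_t\le A$, then $X_{t+1}\le A+1$;
- if $X_t>A$, then $\mathbb E_t\exp(\theta(X_{t+1}-X_t)/\eta_t)\le1$.

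Then
$$\mathbb P(X_t>A+1+h\text{ for some }t\le\tau)\le\sum_se^{-\theta h/\eta_s}.\tag{7}$$
To see this, suppose an excursion above $A$ starts at time $s\le\tau$, so $X_s\le A+1$. Stop the process $\exp(\theta(X_t-X_s)/\eta_s)$, $t\ge s$, at $\tau$ or at the end of the excursion. It is a supermartingale by Jensen's inequality, because $\eta_t\le\eta_s$. The maximal inequality and a union bound over $s$ give (7).

First take $X=W$, $A=B+1$ and $h=1$. The first condition follows from (3) and (6). If $W>A$, then $V\ge1$, so $G\ge c_1$ for a constant $c_1>0$. Also $W_{t+1}\le\tilde W_t$ by (3). For small $\eta_0$, (5), (6) and Markov's inequality show that $(\tilde W-W)/\eta\le-c_1/2$ except with probability $CN^{-1/4}$. This ratio never exceeds $C_0$. With $\theta=(\log N)/(8C_0)$, the exponential moment is thus at most $N^{-c_1/(16C_0)}+CN^{-1/8}\le1$.

Next take $X=z_j$, $A=2+1/\alpha$ and $h=\frac14\log N$. For large $N$ we have $A+1+h\le\frac12\log N$. The first condition holds as before. If $z_j>A$, then $z_{j,t+1}\le\tilde z_{j,t}$, and $\mathbb E_t\delta_j\le-c$ by (4) and Lemmas 1(c) and 2. Since $|\delta_j|\le C$, the second condition holds with a small constant $\theta$.

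Altogether, $\mathbb P(\tau<\infty)\le(N+1)\sum_sN^{-c/\eta_s}$. Both schedules satisfy $1/\eta_s\ge c'\log(s+1)/\eta_0$, with $c'=1$ or $c'=a$. So the sum is at most $\sum_s(s+1)^{-(cc'/\eta_0)\log N}$. This is at most $N^{-5}$ for small $\eta_0$. ∎

### B.4 Proof of Theorem 1

Fix a small $\eta_0$. Through B.5, constants may now depend on it.

**The mint step.** We first show that
$$w_t\le C\eta_t(\eta_t+1/N).\tag{8}$$
Only the minted schedule needs an argument. We have $L_{s+1}\ge(1-C\eta_s/N)L_s+m_s$. Let $\ell=\lceil\min\{t/2,N/\eta_t\}\rceil$. During the last $\ell$ periods up to $t$, $m_s\ge m_t$ and $\eta_s\le2\eta_t$. Hence $L_{t+1}\ge c\ell m_t$, and $w_t\le C(1/t+\eta_t/N)$. Since $1/t\le C\eta_t^2$, (8) follows. By convexity, the mint step increases $V$ and each $\psi(z_j)$ by at most $Cw_t$.

**A recursion.** Suppose $e_t\ge0$, $e_1\le C$ and
$$e_{t+1}\le(1-c\eta_t)e_t+C\eta_t(\eta_t+1/N).\tag{9}$$
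Then $e_t\le C'(\eta_t+1/N)$ for some constant $C'$. Indeed, both schedules have $\eta_t-\eta_{t+1}\le(c/2)\eta_t^2$ from some constant time on. Choose $C'\ge2C/c$ large enough to cover all times up to that one. Inductively,
$$e_{t+1}\le C'(1-c\eta_t/2)(\eta_t+1/N)\le C'(\eta_{t+1}+1/N).$$

**The population.** Consider a regular state. Since $\langle\delta_j\rangle=\langle s_j-\alpha\rangle=0$, we may replace $\varphi'$ by $\psi'$ in (6) and in $G$. Also $\langle|\psi'(z_j)|\rangle\le C\sqrt V$. By (4), (6) and Lemma 2,
$$\mathbb E_t\tilde V-V\le\eta\big(-cV+C\sqrt{V/N}\big)+C\eta^2\le-\tfrac c2\eta V+C\eta(\eta+1/N).$$
With (8), this shows that $\mathbb E[V_t\mathbf 1\{t<\tau\}]$ satisfies (9). It is therefore at most $C(\eta_t+1/N)$.

**One follower.** In a regular state,
$$\mathbb E_t\psi(\tilde z_j)-\psi(z_j)\le\eta q_j\psi'(z_j)\,\mathbb E_t\delta_j+C\eta^2(1+\psi(z_j)).$$
If $z_j>2+1/\alpha$, then $\mathbb E_t\delta_j\le-c$ and $\psi'(z_j)\ge c\psi(z_j)$. Otherwise $|\psi'(z_j)|\le C\sqrt{\psi(z_j)}$, and (4) with Lemmas 1(d) and 2 gives
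$$\mathbb E_t\delta_j=p^*\big(\alpha-S_j(p^*/y_j)\big)+O\big(\sqrt V+N^{-1/2}\big).$$
In this case apply (2) with $\theta=p^*$, followed by the inequality of arithmetic and geometric means. In both cases, for small $\eta_0$,
$$\mathbb E_t\psi(\tilde z_j)\le(1-c\eta)\psi(z_j)+C\eta(V+\eta+1/N).$$
By (8) and the population bound, $\mathbb E[\psi(z_{j,t})\mathbf 1\{t<\tau\}]$ also satisfies (9).

**Conclusion.** On $\{t<\tau\}$, use $(z_j-p^*)^2\le2\psi(z_j)$, and bound $\hat d_i-p^*$ by Lemmas 1(b) and 2. The event $\{t\ge\tau\}$ has probability at most $N^{-3}$, and on it both squared errors are at most $CN^2$. ∎

### B.5 Proof of Theorem 2

The claim is trivial for $N<N_0$. Fix $i$ and drop its subscript. Recall that $\pi_t=\eta_tK_t$ is nonincreasing. Both schedules satisfy
$$\sum_{t\le T}\Big[\Big(\frac{\pi_t}{\pi_T}-1\Big)^2+\eta_t\Big]+\frac{K_{T+1}}{\pi_T}\le CT\eta_T,\qquad\sum_{t\le T}\frac{\pi_t}{\pi_T}\le CT.\tag{10}$$
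For the minted schedule, $\pi_t$ is constant and (10) is immediate. For the conserved schedule, the terms with $t+2<\sqrt{T+2}$ contribute $O(\sqrt T\log^4(T+2))$. For the other terms, $\pi_t/\pi_T-1\le6\log\frac{T+2}{t+2}\big/\log(T+2)$, and $\sum_{t\le T}\log^2\frac{T+2}{t+2}\le CT$.

**A dual bound.** Let $\Psi(\theta)=\mathbb E(v-\theta)^++\alpha\theta$. Then $\Psi(q)=u$, $\Psi'(q)=0$, and $\Psi'$ is $\overline\nu$-Lipschitz. Hence $\Psi(\theta)\le u+\frac{\overline\nu}2(\theta-q)^2$.

Let $\xi\in\{0,1\}^T$ be any random plan that satisfies, on every path,
$$\sum_{t\le T}\pi_t\hat d_t(\xi_t-\alpha)\le A:=K_{T+1}+\frac CN\sum_{t\le T}\pi_t.\tag{11}$$
Put $\mu=q/(p^*\pi_T)$ and $\theta_t=\mu\pi_t\hat d_t$. Then
$$\sum_tv_t\xi_t\le\sum_t\big[(v_t-\theta_t)^++\alpha\theta_t\big]+\mu A .$$
The variable $\theta_t$ is independent of $v_t$, and $|\theta_t-q|\le C(\pi_t/\pi_T-1)+C|\hat d_t-p^*|$. Theorem 1 and (10) give
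$$\mathbb E\sum_tv_t\xi_t\le Tu+CT(\eta_T+1/N).\tag{12}$$

**The hindsight plan.** When all agents follow the rule, $L_t=K_t$ and $d_t=\pi_t\hat d_t$. The last hindsight constraint implies (11). So (12) bounds $\mathbb E\,H(T)$.

**A deviation.** Let $\mathcal J=[N]\setminus\{i\}$, and define
$$Y_t=nK_t\log\frac{NK_t}{nL_t}.$$
Then $Y_t\ge0$, because the followers hold at most all karma. Also $Y_1=n\log(N/n)\le1$.

The trade step has $n\omega=\hat p_t(x_t-\alpha)$. It changes $Y$ by
$$-nK_t\log(1+\eta_t\omega)\le-\pi_t\hat p_t(x_t-\alpha)+C\pi_t/N .$$
The mint step raises $K$ and $L$ equally. The derivative of $Y$ in that direction is
$$n\big[\log(N/n)+\log(K/L)+1-K/L\big]\le1,$$
so this step adds at most $m_t$.

Now sum over $t$, and use $\hat d_t(x_t-\alpha)\le\hat p_t(x_t-\alpha)$. This shows that the deviator's wins satisfy (11). So (12) bounds the value of every deviation.

**The value of following the rule.** Let $\mathcal J=[N]$, and put $\zeta_t=|\hat d_t-p^*|+|z_t-p^*|$. By Theorem 1, $\mathbb E\zeta_t^2\le C(\eta_t+1/N)$.

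Given the past and $\hat d_t$, the agent wins with probability $S(\hat d_t/y_t)$. By two applications of Lemma 1(d), this is within $C\zeta_t$ of $\alpha$. Thus $x_t\ne x_t^*$ has conditional probability at most $C\zeta_t$. On that event $|v_t-q|\le C\zeta_t$, by the lower density bound. Hence $\Lambda(T)\le C\sum_t\mathbb E\zeta_t^2$.

Next, write
$$p^*(x_t-\alpha)=\frac{k_t-k_{t+1}+m_t}{\pi_t}+(p^*-\hat d_t)(x_t-\alpha)+(\hat d_t-\hat p_t)(x_t-\alpha).$$
Since $\pi_t$ is nonincreasing, summation by parts shows that the first terms sum to at least $-k_{T+1}/\pi_T$. By Theorem 1, $\mathbb E\,k_{T+1}\le CK_{T+1}$. The second term has expectation at least $-C\,\mathbb E\zeta_t^2$. The third has expectation at least $-C/N$, by Lemma 1(e).

Substituting into (1) and using (10) gives $\mathbb E\,U(T)\ge Tu-CT(\eta_T+1/N)$. Together with (12), this proves all three bounds. ∎

### B.6 Proof of Theorem 3

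Let $I_j=\{2^{j-1}+1,\dots,2^j\}$, and let $M_{i,j}$ be the lower median of $(d_{i,t})_{t\in I_j}$. Measure the fall in prices by
$$\sigma_{i,j}=\begin{cases}1,&M_{i,j}\le2^{-j},\\ \min\{1,(\log(M_{i,j-1}/M_{i,j}))^+\},&\text{otherwise.}\end{cases}$$

**Lemma 4 (Falling prices reward saving).** *For $T=2^j$ with $j\ge2$,*
$$\mathbb E\,H_i(T)\ge Tu_i+cT\,\mathbb E\sigma_{i,j}^2-CT^{3/4}.$$

*Proof.* We may assume that $T$ is large. Drop the subscript $i$, and write $\sigma=\sigma_j$. Call a period *cheap* if $d_t\le1/T$. Since $d_t\le T/\alpha$, the other periods fall into $O(\log T)$ fixed dyadic *classes* $\{t:\bar d/2<d_t\le\bar d\}$. Let $\mathcal G$ be the set of integer powers of $e^{1/T}$ in $[1/(eT),eT/\alpha]$.

*Concentration.* Each $v_t$ is independent of the past and of $d_t$. Apply Azuma's inequality and a union bound over polynomially many sums. With probability at least $1-1/T$, each of the following differs from the sum of its conditional means by at most $\varrho=C\sqrt{T\log T}$:

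- for each class and each $s\le T$, the sum of $(d_t/\bar d)x_t^*$ over its periods up to $s$;
- the sum of $v_t(1-x_t^*)$ over the cheap periods of $I_j$;
- for each $g\in\mathcal G$ and each multiple $h\le1$ of $1/T$, the number of $t\in I_{j-1}$ with $d_t\ge g$ and $v_t\in(q,q+h]$;
- for the same $g$ and $h$, the number of $t\in I_j$ with $d_t\le g$ and $v_t\in[q-h,q)$.

We work on this event.

*A baseline plan.* Skip the first $\ell=\lceil(4\varrho+2)/\alpha\rceil$ periods of each class. In all other periods, win when $x_t^*=1$. The initial karma pays for all cheap periods. Each class pays for itself. Indeed, at any later period $s$ of the class, its spending so far is at most
$$\alpha\sum_{t<s,\ t\text{ in the class}}d_t+\bar d\,(1+2\varrho-\alpha\ell/2),$$
and the second term is nonpositive. So the plan is feasible. Its value is at least $\sum_tv_tx_t^*-C\varrho\log T$.

*Improving the plan.* If $M_j\le1/T$, at least $T/4$ periods of $I_j$ are cheap. Winning all cheap periods is feasible and adds at least $cT-\varrho$. If $\sigma<T^{-1/8}$, then $\sigma^2T\le T^{3/4}$ and no improvement is needed.

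In the remaining case, $M_j>1/T$ and $M_{j-1}\ge e^\sigma M_j$. Choose $g,g'\in\mathcal G$ with
$$g\ge M_j,\qquad g'\le M_{j-1},\qquad g'/g\ge e^{\sigma-2/T}\ge1+\sigma/2 .$$
Let $c_2=\min\{\underline q/12,\alpha/\overline\nu\}$. Choose a multiple $h$ of $1/T$ in $[c_2\sigma/2,c_2\sigma]$, and put $n_0=\lfloor\underline\nu hT/16\rfloor$. Note that $q\pm h\in[0,1]$ and $hT\ge cT^{7/8}$.

At least $T/8$ periods of $I_{j-1}$ have $d_t\ge g'$. Among them, the baseline wins at least $\underline\nu hT/8-C\varrho\log T\ge n_0$ with value at most $q+h$. At least $T/4$ periods of $I_j$ have $d_t\le g$. Among them, the baseline loses at least $\underline\nu hT/4-\varrho\ge2n_0$ with value at least $q-h$.

Drop $n_0$ periods of the first kind, and add $\lfloor(1+\sigma/2)n_0\rfloor$ of the second. The savings come earlier and cover the added cost, so the plan stays feasible. Its value rises by at least
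$$n_0(\sigma q/2-3h)-1\ge n_0\sigma q/4-1\ge c\sigma^2T-C .$$

In every case, $H(T)\ge\sum_tv_tx_t^*+c\sigma^2T-CT^{3/4}$ on the concentration event. Its complement changes expectations by at most $C$. ∎

**Consequences of low regret.** Let $\iota$ be a uniformly random agent, independent of play. By (1), for $T=2^j$,
$$R_i(T)=\big(\mathbb E\,H_i(T)-Tu_i\big)+\Lambda_i(T)-q_i\sum_{t\le T}\mathbb E[x_{i,t}-\alpha].$$
Divide by $q_i$ and average over $i$. The last term vanishes. Since $R_i\ge0$ and $q_i\in[\underline q,1]$, Lemma 4 gives
$$\mathbb E\sigma_{\iota,j}^2+\mathbb E\Lambda_\iota(T)/T\le Cr_j.\tag{13}$$

Let $\beta_j=T^{-1}\sum_{t\le T}\mathbb P(x_{\iota,t}\ne x^*_{\iota,t})$. Splitting according to whether $|v-q|\le h$ gives $\beta_j\le2\overline\nu h+Cr_j/h$ for every $h>0$. Hence $\beta_j\le C\sqrt{r_j}$.

Exactly $\alpha N$ agents win, whereas $\sum_ix_{i,t}^*$ is binomial with parameters $N$ and $\alpha$. Therefore $\beta_j\ge\mathbb E|N^{-1}\sum_ix^*_{i,t}-\alpha|\ge c/\sqrt N$. This proves $r_j\ge c/N$.

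**Lemma 5 (Efficiency needs low prices).** *For $T=2^J$, $\ \mathbb E\,M_{\iota,J}^2\le CK_T^2\sqrt{r_J}$.*

*Proof.* Write $K=K_T$, and let $F_t=N^{-1}\sum_ie^{-k_{i,t}/K}$. By Jensen's inequality, $F_t\ge1/e$ for $t\le T$.

The trade step adds $\delta_i=p_t(\alpha-x_{i,t})/K$ to $k_{i,t}/K$. We have $cp_t/K\le|\delta_i|\le1/\alpha$. On this range, $e^{-\delta}\ge1-\delta+c\delta^2$. So the trade step increases $F$ by at least
$$c\,\frac{p_t^2}{K^2}-\frac1\alpha\,\Big|\frac1N\sum_ie^{-k_{i,t}/K}(\alpha-x_{i,t})\Big| .$$
If $x$ is replaced by $x^*$, the summands are conditionally independent, centered and bounded by one. Hence the expected absolute value is at most $N^{-1/2}+\mathbb P(x_{\iota,t}\ne x^*_{\iota,t})$.

The mint steps before period $T$ reduce $F$ by at most $\sum_{t<T}m_t/K\le1$ in total. Also $0\le F\le1$ throughout. Summing over $t$ gives
$$\frac1T\sum_{t\le T}\mathbb E\,p_t^2\le CK^2\Big(\frac1T+\frac1{\sqrt N}+\beta_J\Big)\le CK^2\sqrt{r_J}.$$

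Finally, $x^*_{i,t}$ is independent of $d_{i,t}$, and $d_{i,t}=p_t$ when $i$ wins. Thus
$$\alpha\,\mathbb E\,d_{i,t}^2=\mathbb E[d_{i,t}^2x^*_{i,t}]\le\mathbb E\,p_t^2+(K/\alpha)^2\,\mathbb P(x_{i,t}\ne x^*_{i,t}).$$
Average over $i$ and $t$. The lemma follows because at least $T/4$ periods have $d_{i,t}\ge M_{i,J}$. ∎

**Conclusion.** By (13), the probability that $\sigma_{\iota,j}=1$ for some $j\in[j_0,J]$ is at most $C\sum_{j=j_0}^Jr_j$. This is at most $1/4$ if the constant in the hypothesis is small enough. By (13) and the inequalities of Jensen and Markov, with probability at least $3/4$,
$$\sum_{j=j_0}^J\sigma_{\iota,j}\le C\sum_{j=j_0}^J\sqrt{r_j}.$$
So with probability at least $1/2$, this bound holds and every $\sigma_{\iota,j}$ is below one. In that event $M_{\iota,j_0}>2^{-j_0}$, and $M_{\iota,j}\ge e^{-\sigma_{\iota,j}}M_{\iota,j-1}$ for $j_0<j\le J$. Hence
$$\mathbb E\,M_{\iota,J}^2\ge\tfrac12\,4^{-j_0}\exp\Big(-C\sum_{j=j_0}^J\sqrt{r_j}\Big).$$
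Compare this with Lemma 5 and take square roots. ∎

### B.7 Proof of Corollary 1

The attainability claims follow from Theorem 2.

**Conserved karma.** Suppose an attainable rate has $\rho(2^j)\le\epsilon/j^2$ for all large $j$. Fix $j_0\ge2$ such that $\rho(2^j)+2^{-j/4}\le2\epsilon/j^2$ for all $j\ge j_0$, and such that $\sum_{j\ge j_0}3\epsilon/j^2$ is below the threshold in Theorem 3.

Given $J$, choose $N$ with $\varepsilon_N\le\epsilon/J^2$. Then $r_j\le3\epsilon/j^2$ for $j_0\le j\le J$. Theorem 3 gives
$$(3\epsilon)^{1/4}\,J^{-1/2+C\sqrt{3\epsilon}}\ge c\,2^{-j_0}.$$
Letting $J\to\infty$ forces $C\sqrt{3\epsilon}\ge1/2$.

**Minting.** Suppose $\rho(T)=O(T^{-b})$. Given $J$, choose $N$ with $\varepsilon_N\le2^{-J}$. Then $r_j=O(2^{-bj})$ for $j\le J$, uniformly in $J$. So one fixed $j_0$ satisfies the hypothesis of Theorem 3, and $\sum_j\sqrt{r_j}$ stays bounded. Hence $K_{2^J}=\Omega(2^{bJ/4})$. The claim follows because $K_t$ is nondecreasing.

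**Partial redistribution.** Fix $N$ and any anytime profile. Period $t$ destroys $(1-\kappa)\gamma p_t$ karma, so $\sum_tp_t\le1/((1-\kappa)\alpha)$ on every path. Therefore the event $\sum_{t>\sqrt T}p_t\le1/2$ has probability tending to one. On this event, consider the following hindsight plan for agent $i$.

Skip the first $\sqrt T$ periods. After that, keep all realized wins, and also win every lost period with $d_{i,t}\le1/(2T)$. The initial karma pays for both groups.

Split the other lost periods into $O(\log T)$ dyadic price classes. Split each class into consecutive blocks of $\ell=\lceil2/(\kappa\alpha)\rceil$ periods. In every block except the first of its class, win the period of highest value. The gains from the preceding block pay for this win. Thus
$$H_i(T)-U_i(T)\ge\frac1\ell\sum_{t\le T}v_{i,t}(1-x_{i,t})-O(\sqrt T).$$

In each period a fraction $1-\alpha$ of the agents loses. An expected fraction at most $\overline\nu h$ has value below $h$. So $N^{-1}\sum_i\mathbb E[v_{i,t}(1-x_{i,t})]\ge h(1-\alpha-\overline\nu h)$. Take $h=(1-\alpha)/(2\overline\nu)$. Since $H_i\ge U_i$ on every path,
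$$\liminf_{T\to\infty}\frac1{NT}\sum_iR_i(T)\ge\frac{(1-\alpha)^2}{4\overline\nu\ell}.$$
This bound does not depend on $N$, so no rate tending to zero is attainable. ∎
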